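# LOWER BOUNDS FOR ITERATIVE ROUNDING OF PRIZE-COLLECTING SURVIVABLE NETWORKS UNDER SYMMETRIC AND ORDERED SELECTION CRITERIA

Claude

*Autonomous unpublished manuscript*

**References Cited**

[1] M. Hajiaghayi, Designing minimum total cost networks using iterative rounding approximation methods, U.S. Patent 8,238,251 (2012).

[2] M. Hajiaghayi and A. Nasri, Prize-collecting Steiner networks via iterative rounding, LATIN 2010, pp. 515–526.

[3] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, Combinatorica 21 (2001), pp. 39–60.

[4] M. Hajiaghayi and K. Jain, The prize-collecting generalized Steiner tree problem via a new approach of primal-dual schema, SODA 2006, pp. 631–640.

[5] M. Hajiaghayi, R. Khandekar, G. Kortsarz and Z. Nutov, Prize-collecting Steiner network problems, IPCO 2010.

[6] J. Könemann, N. Olver, K. Pashkovich, R. Ravi, C. Swamy and J. Vygen, On the integrality gap of the prize-collecting Steiner forest LP, arXiv:1706.06565.

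[7] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade and M. Mahdavi, 2-approximation for prize-collecting Steiner forest, arXiv:2309.05172.

[8] A. Aazami, J. Cheriyan and B. Laekhanukit, A bad example for the iterative rounding method for mincost k-connected spanning subgraphs, Discrete Optimization 10 (2013).

[9] D. Pritchard, k-edge-connectivity: approximation and LP relaxation, arXiv:1004.1917.

## ABSTRACT

The method of [1] solves a linear program (LP), fixes to 1 some positive variables picked by a selection criterion, and solves again. It keeps all other variables, including those of value zero, and prunes nothing. A factor of 3 is asserted for arbitrary connectivity requirements.

We show that with requirement two, every criterion that treats equal values alike has approximation ratio $\Omega(n^{1/3})$ on $n$-vertex graphs. If the criterion may separate tied edges, but only in input order, the ratio is $\Omega(\log n/\log\log n)$. Both bounds are against the integer optimum. They hold even if the criterion is adaptive, randomized and aware of all costs.

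## FIELD OF THE RESULT

The result concerns network design with penalties, and more particularly the guarantees that iterative rounding can reach through the choice of its selection criterion.

## BACKGROUND OF THE RESULT

A carrier planning a fiber network often wants two edge-disjoint routes between two cities, so that one severed cable does not interrupt service. It can build the second route or lease it. The lease acts as a penalty for missing connectivity.

In the Prize Collecting Survivable Steiner Network (PCSSN) problem, each edge $e$ of a multigraph has a cost $c_e\ge0$. Each required pair $p$ has a requirement $r_p$ and marginal penalties $\pi_p(1)\ge\dots\ge\pi_p(r_p)\ge0$. A subgraph pays for its edges, and pays $\pi_p(k)$ whenever it has fewer than $k$ edge-disjoint paths for $p$. The least total payment is denoted OPT. The case of unit requirements is the Prize Collecting Steiner Forest (PCSF) problem.

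Without penalties, Jain [3] obtained a factor of 2 by iterative rounding. For PCSF, Hajiaghayi and Jain [4] obtained about 2.54, and Ahmadi et al. [7] obtained 2. Hajiaghayi et al. [5] extended the factor 2.54 to PCSSN.

The patent [1] and the paper [2] apply iterative rounding directly to the prize-collecting LP. The appendix of [1] proves a factor of 3 for PCSF, and the description asserts the same factor for PCSSN.

The closest earlier limitations are basic solutions with no value above $1/3$, found for forests in [2] and for trees in [6]. The latter paper also proves an integrality gap of at least $9/4$. Bad examples for iterative rounding are known for the different problem of vertex connectivity [8].

A basic solution with small values defeats a threshold, but it need not defeat the method, because claim 1 of [1] leaves the selection criterion open. For instance, paying every penalty of positive value costs at most the LP optimum, however small those values are (see Proposition 9). A lower bound for the method must therefore follow it through many successive LPs and account for its choices in each.

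## BRIEF SUMMARY OF THE RESULT

A first construction gives an instance with at most $16m^3$ vertices on which every *symmetric* criterion pays at least $(m/3)\,\mathrm{OPT}$. Such a criterion treats edges of equal value alike, and penalties of equal value alike. All threshold rules are symmetric, including those with changing or random thresholds and those with separate thresholds for edges and penalties.

A second construction gives an unbounded ratio for every *ordered* criterion. Such a criterion breaks ties between edges in input order and may choose freely among positive penalties.

Both constructions present the same dilemma repeatedly. Buying useful edges entails buying many redundant ones. Paying penalties barely lowers the LP optimum, because other penalties, previously at zero, become positive.

These bounds concern the method of [1], which keeps zero-valued variables and does not prune. They do not cover random or graph-dependent choices among tied edges, and they leave the guarantee for PCSF untouched. Two further results describe what happens when zero-valued variables are deleted. Selecting one largest variable at a time, with ties broken in input order, still has ratio $\Omega(\sqrt n)$. A suitable symmetric criterion, however, then has ratio at most 3.

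## BRIEF DESCRIPTION OF THE DRAWINGS

FIG. 1 shows a gauge of order 4 and its links.

```
      s0   h1   s1   h2   s2   h3   s3
    o----o====o----o====o----o====o----o
L1  |_________|
L2  |___________________|
L3  |_____________________________|
R1       |_____________________________|
R2                 |___________________|
R3                           |_________|
```

FIG. 2 shows the sections on two legs of the first construction, for $i<q$.

```
leg i:  tip ... (i,q+1)  (i,q)  (i,q-1) ... --+
                                              o  center
leg q:  tip ... (q,q+1)  (q,q) ---------------+
```

## DETAILED DESCRIPTION OF THE RESULT

**The method.** Let $\delta(S)$ be the set of edges with exactly one end in $S$. The relaxation is

$$\min\ \sum_e c_ex_e+\sum_p\sum_{k=1}^{r_p}\pi_p(k)z_p^k$$

$$\text{subject to}\quad x(\delta(S))+\sum_k z_p^k\ge r_p\ \ (S\text{ separates }p),\qquad 0\le x,z\le1.\tag{1}$$

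The upper bounds, left implicit in [1], say that an edge or penalty is used at most once.

An iteration finds an optimal basic solution of the *residual LP*, which is (1) with all previously selected variables fixed to 1. It then selects some further variables of positive value. A run ends when the selected variables alone satisfy (1), and its cost is their total cost. A run that never ends has infinite cost.

- A run is **symmetric** if, in each iteration, any two unselected edges of equal value are selected together or not at all, and the same holds for penalty variables.
- A run is **ordered** if, whenever it selects an edge, it also selects every unselected edge of equal value listed earlier in the input.

Every symmetric run is ordered. The threshold criterion of [1] is symmetric. Its method 550, which takes a largest edge and a largest penalty, is ordered when ties go to the first-listed edge.

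**Tree instances.** Both constructions use the standard encoding of tree augmentation (see [9, Proposition 5]). The graph consists of a spanning tree of zero-cost edges and of *links* with positive costs. A link *covers* the tree edges on the path between its ends.

Every pair has requirement 2 and marginal penalties $2\pi_p,\pi_p$. We call $\pi_p$ its penalty and call the pair *paid* once $z_p^2$ is selected. A tree edge is *mandatory* if its ends form a pair whose penalty exceeds the total cost of all links.

**The gauge.** Referring to FIG. 1, a *gauge of order $q\ge2$* is a tree path made of consecutive pieces

$$s_0,h_1,s_1,\dots,h_{q-1},s_{q-1}.$$

Each $s_a$ is one edge and each $h_a$ is a subpath. The gauge has links $L_a,R_a$ for $1\le a<q$. Within the gauge, $L_a$ covers $s_0$ through $h_a$, and $R_a$ covers $h_a$ through $s_{q-1}$. These links may extend beyond the ends of the gauge.

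Each $h$-piece is covered by $q$ of these links and each $s$-edge by $q-1$. The link $L_a$ covers $a$ pieces of each kind, and $R_a$ covers $q-a$ of each kind.

**First construction.** Fix $m\ge2$. Put $K=16m^2$ and $b_q=4K+8mq$ for $m\le q\le2m$, so that $4K<b_q\le5K$.

Referring to FIG. 2, the tree has a center and legs $1,\dots,2m$. From its tip inward, leg $i$ consists of *sections* $(i,q)$ for $q=2m,2m-1,\dots,\max(i,m)$.

If $i<q$, the section is a gauge of order $q$ with $s_0$ outermost, and its $h$-pieces are single mandatory edges. Section $(q,q)$ is a single edge. Let $t_{i,q}$ be the innermost edge of section $(i,q)$.

The pair $P_{i,q}$ joins the outer end of section $(i,q)$ to the center. Its penalty is $3K+q$ if $i<q$, and $3K$ if $i=q$. For each $i<q$ there are the following links of *stage $q$*.

| Link | From | To | Cost |
|---|---|---|---|
| $L_a$ | outer end of $(i,q)$ | inner end of $h_a$ | $2a$ |
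| $R_a$ | outer end of $h_a$ | center | $b_q+2(q-a)$ |
| $B$ | inner end of $(i,q)$ | outer end of $(q,q)$ | $b_q$ |

**Second construction.** Fix $D\ge4$ and put $q=D^2$ and $N=Dq^2$. A *block* with unit $u$ is a path of mandatory edges $g_1,\dots,g_N$ followed by a gauge of order $q$. The block's *own pair* joins the ends of the gauge and has penalty $3qu/4$.

With $\tau=u/q$, the block's *own links*, in input order, are:

- $I_1,\dots,I_N$, where $I_a$ covers $g_{\max(1,a-q+1)},\dots,g_a$ and costs $a\tau/N$;
- the links $L_a$, of cost $au$, each extended to cover the last $q-a$ of the edges $g_b$;
- the links $R_a$, of cost $(q-a)u$.

In a block of height 1, each $h_a$ is a mandatory edge with a parallel link of cost $u/2$. In a block of height $d>1$, each $h_a$ is a *child* block of height $d-1$ with unit $u'=u/(q+2D)$. The instance is one block of height $D$.

The links $I_a$ contribute little to the LP, but are expensive in total. They will be tied with the gauge links $L_a,R_a$, so an ordered run must buy all of them to reach a gauge link.

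The proofs appear in the Appendix.

## APPENDIX

### Proof of the Lower Bounds

**Theorem 1.** The first construction has at most $16m^3$ vertices. Every symmetric run on it costs at least $(m/3)\,\mathrm{OPT}$.

**Theorem 2.** The second construction has at most $2D^{2D+3}$ vertices. Every ordered run on it costs at least $(D/40)\,\mathrm{OPT}$.

**Theorem 3.** For every $q\ge2$ there is a tree instance with $16q^2+2q$ vertices, with edges listed before penalties, on which repeatedly selecting the first-listed variable of largest value costs at least $(q/4)\,\mathrm{OPT}$. This remains true if zero-valued variables are deleted in each iteration.

For a tree edge $e$, write $X(e)$ for the total value of the links covering it.

**Lemma 4.** In any run on a tree instance, every optimal residual solution has all $z_p^1=0$. Its unselected link values and its values $z_p=z_p^2$ for unpaid pairs minimize $\sum c_\ell x_\ell+\sum\pi_pz_p$ over $x,z\ge0$ subject to

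$$X(e)+z_p\ge1.\tag{2}$$

Here $p$ ranges over the unpaid pairs, and $e$ over the edges of the tree path of $p$ that no selected link covers.

*Proof.* Raising all tree edges to 1 is free, and it satisfies every cut containing two or more tree edges. A cut whose only tree edge is $e$ contains exactly the links covering $e$. It separates $p$ exactly when $e$ is on the path of $p$.

The remaining constraints are therefore $X(e)+z_p^1+z_p^2\ge1$. Truncating a variable at 1 preserves them, so the upper bounds are immaterial. Any value on $z_p^1$ can be moved to the cheaper $z_p^2$. Hence $z_p^1$ is always zero and is never selected. ∎

We use complementary slackness in the following form. Take a feasible *candidate* solution of (2) and put nonnegative *weights* on constraints tight at it. The *load* of a variable is the total weight of the constraints containing it. Suppose that no load exceeds the variable's cost, with equality wherever the candidate is positive. Then every optimal solution is tight on all positively weighted constraints, and is zero on all variables whose load is below their cost.

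**Lemma 5.** Suppose that the only positive links covering edges of a gauge are among its $L_a,R_a$. If $X=1$ on each $h$-piece and $X=1-z$ on each $s$-edge, then $z$ and all these links equal $1/q$.

*Proof.* Comparing $s_{a-1}$ with $h_a$ gives $x(R_a)=z$. Comparing $h_a$ with $s_a$ gives $x(L_a)=z$. At $s_0$ we obtain $(q-1)z=1-z$. ∎

### Proof of Theorem 1

Fix $q$ with $m\le q\le2m$. Call a gauge $(i,q')$ *old* if $q'>q$, and call its link $L_{q'-1}$ a *leftover*. A run is in *state $q$* if the paid pairs are exactly the $P_{i,q'}$ with $q'>q$, and every selected link is a leftover. It starts in state $2m$.

**Lemma 6.** In state $q>m$, the optimum of (2) is unique. All links of stage $q$ and all pairs $P_{i,q}$ have value $1/q$, unselected leftovers have value 1, and all other variables are zero.

*Proof.* Take this solution as the candidate. It gives $X=1-1/q$ on $t_{q,q}$ and on the $s$-edges of stage $q$. It gives $X=1$ on every mandatory edge not yet covered and on every section of a lower stage. It is therefore feasible.

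Put the following weights on tight constraints.

1. For each $i<q$, put 1 on every $s$-edge of $(i,q)$, for the pair $P_{i,q}$. Put 1 on every $h$-edge of $(i,q)$, for its mandatory pair.
2. For each $i\le q$, add $3K$ on $t_{i,q}$, for $P_{i,q}$.
3. For each $i<q$, put $b_q-3K$ on $t_{i,q-1}$, for $P_{i,q-1}$.
4. Put 2 on every mandatory edge of an old gauge whose leftover is unselected.

In stage $q$, the loads of $L_a$, $R_a$ and $B$ are $2a$, $b_q+2(q-a)$ and $b_q$, which are their costs. The load of each $P_{i,q}$ equals its penalty. Every other pair has load below its penalty, since $b_q-3K\le2K$.

An $R$- or $B$-link of a lower stage covers at most one weighted edge, so its load is at most $2K$. An $L$-link of a lower stage has load zero. These loads are below cost.

Consider an $R$- or $B$-link of stage $q'>q$. It meets weights on only one leg. Items 1–3 contribute less than $b_q+4m$. It meets at most $q'-q$ old gauges, each contributing less than $4m$. Its load is thus less than $b_q+8m(q'-q)=b_{q'}$.

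An $L$-link of an old gauge has load zero if the leftover is selected. Otherwise its load equals its cost.

Complementary slackness now applies. Lemma 5 determines each gauge $(i,q)$ and its pair. Tightness at $t_{i,q-1}$ gives $x(B)=1/q$. Tightness at $t_{q,q}$ then gives $P_{q,q}$ the value $1/q$. In an old gauge with an unselected leftover, tightness at the last $h$-edge sets the leftover to 1. Tightness at $h_1$ then sets the other $L$-links to zero. ∎

A run cannot end in state $q>m$, since $t_{q,q}$ is uncovered and $P_{q,q}$ is unpaid. Selecting tree edges or leftovers does not change the state. By Lemma 6, a symmetric run can leave it in only two ways.

- It selects all links of stage $q$. These include $q(q-1)$ links of cost above $4K$, so it pays more than $4Km^2$.
- It selects none of those links, pays all pairs $P_{i,q}$, and enters state $q-1$.

If it always takes the second way, it pays at least $\sum_{q=m+1}^{2m}3Kq>4Km^2$.

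On each leg $i<2m$, the links $L_1,R_1$ of stage $2m$ cover the whole leg at cost $b_{2m}+4m\le6K$. One $B$-link covers leg $2m$. Hence $\mathrm{OPT}\le12Km$, which gives the ratio $m/3$.

There are $2m$ legs, each with at most $m+1$ sections of fewer than $4m$ edges. This gives the vertex bound. ∎

### Proof of Theorems 2 and 3

The links $L_1,R_1,I_q,I_{2q},\dots,I_N$ cover a whole block. We call them its *full cover*. Directly from the costs,

$$c(\text{full cover})\le qu+\frac{N\tau}{q},\qquad \sum_{a=1}^Nc(I_a)\ge\frac{N\tau}{2}.\tag{3}$$

In the second construction, the two bounds are $(q+D)u$ and $Dqu/2$.

A block is *exposed* if the own pairs of all its proper ancestors are paid and none of those ancestors' gauge links is selected. It is *intact* if nothing inside it is selected except tree edges and a prefix $I_1,\dots,I_j$ of its own links, where $0\le j\le N$.

**Lemma 7.** An exposed block stays exposed. Every optimum of (2) restricts to an optimum for that block considered alone.

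*Proof.* Consider a gauge link of a proper ancestor with unit $u$. Suppose that it covers $k\ge1$ children, so that it costs $ku$. The ancestor's $s$-edges lie on no unpaid pair's path.

Everything else that the link covers is also covered by the ancestor's $I_N$ together with the full covers of those $k$ children. These cost at most

$$\tau+k(q+D)u'=ku+\frac{u}{D^2}-\frac{ku}{D+2}<ku.$$

Moving the link's value to them lowers the objective. The link is therefore zero in every optimum and is never selected. Apart from such links, the block shares no variable or constraint of (2) with the rest of the instance. ∎

**Lemma 8.** In an exposed, intact block, every optimum gives the value $1/q$ to the own pair and to all unselected own links. All other variables of (2) inside the block are zero.

*Proof.* Take this solution as the candidate. Write $I_{N+a}=L_a$. For $b>j$, the edge $g_b$ is covered by exactly the $q$ unselected own links $I_b,\dots,I_{b+q-1}$. Together with the counts for a gauge, this shows that the candidate is feasible.

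Put weight $\gamma_b$ on $g_b$ for $j<b\le N$. With $\gamma_b=0$ for $b\le j$, these weights are

$$\gamma_{j+1}=(j+1)\tau/N,\qquad \gamma_b=\gamma_{b-q}+\tau/N\quad(b>j+1).$$

They are positive. By induction on $a$, each $I_a$ with $j<a\le N$ has load $a\tau/N$.

Let $\lambda_a$ be the total of these weights on $L_a$, and put $\lambda_0=0$. Every $g_b$ covered by $L_a$ is covered by $I_N$, so $0\le\lambda_a\le\tau$. Let $\bar\lambda$ be the mean of $\lambda_0,\dots,\lambda_{q-1}$, and set

$$\sigma_a=\tfrac34u+\lambda_a-\bar\lambda\quad(0\le a<q),\qquad \eta_a=u-\sigma_a\quad(1\le a<q).$$

Since $\tau\le u/16$, we have $\sigma_a>0$ and $3u/16\le\eta_a\le5u/16$.

Put weight $\sigma_a$ on $s_a$, for the own pair. At height 1, put $\eta_a$ on the mandatory edge $h_a$. At greater height, divide $\eta_a$ equally among the $q$ $s$-edges of child $h_a$, for that child's own pair.

The own pair has load $\sum_a\sigma_a=3qu/4$. The loads of $R_a$ and $L_a$ are

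$$\sum_{i=a}^{q-1}(\eta_i+\sigma_i)=(q-a)u,\qquad \lambda_a+\sum_{i=1}^a(\sigma_{i-1}+\eta_i)=au+\lambda_a+\sigma_0-\sigma_a=au.$$

These loads equal the costs.

At height 1, a parallel link has load at most $5u/16<u/2$. At greater height, each $s$-edge of a child has weight at most $\frac5{16}(1+\frac2D)u'<u'/2$. The child's own links and own pair thus have loads below cost. Mandatory pairs also have loads below cost, and all remaining variables have load zero.

Complementary slackness and Lemma 5 determine everything except the $I_a$. Tightness at $g_N,g_{N-1},\dots,g_{j+1}$, in that order, gives $x(I_a)=1/q$. ∎

*Proof of Theorem 2.* Put $\kappa=(q-1)/(q+2D)$, so that $1-2/D\le\kappa<1$. We prove by induction on $d\le D$ that an ordered run spends at least

$$\tfrac d2\,\kappa^{d-1}qu$$

inside any block of height $d$ and unit $u$ that is at some time exposed and intact.

The run cannot end while that block is intact. Consider the iteration in which it ceases to be intact. By Lemma 8, there are two cases.

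If a gauge link is selected, it is tied with all unselected $I_a$, and these precede it. All of $I_1,\dots,I_N$ have then been selected. By (3), they cost at least $Dqu/2$, which suffices.

Otherwise the own pair is paid, at cost $3qu/4$. This suffices for $d=1$. For $d>1$, all $q-1$ children become exposed and intact, and $(q-1)u'=\kappa u$. By induction, the total is at least

$$\left(\tfrac34+\tfrac{d-1}{2}\kappa^{d-1}\right)qu\ge\tfrac d2\,\kappa^{d-1}qu.$$

The outermost block starts exposed and intact. Since $(1-2/D)^D\ge1/16$ for $D\ge4$, the run costs at least $Dqu/32$. The full cover gives $\mathrm{OPT}\le(q+D)u\le5qu/4$, so the ratio is at least $D/40$.

There are at most $q^{D-1}$ blocks. Each contributes at most $N+2q\le2D^5$ vertices. ∎

*Proof of Theorem 3.* Use one block of height 1, with the given $q$, $N=16q^2$ and $\tau=u/16$. The proof of Lemma 8 applies unchanged.

Until a link or penalty is selected, every tree edge lies in a tight constraint of (2), so it has value 1 in (1). The rule therefore selects all tree edges first. By Lemma 8, it then selects $I_1,\dots,I_N$ in turn. The same variables are zero throughout, so deleting them changes nothing.

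By (3), the run costs at least $q^2u/2$, while $\mathrm{OPT}\le2qu$. ∎

Finally, the factor 3 can be recovered by a change outside the selection criterion. The perturbation below is that of [1, Proposition 8]. The guarantee is weaker than that of [5], and is included to locate the cause of Theorems 1 and 2.

**Proposition 9.** On any PCSSN instance, select all positive penalty variables in the first iteration and delete the other penalty variables. Thereafter select the edges of value at least $1/2$. The total cost is at most three times the optimum of (1).

*Proof.* Let $(x,z)$ be the first optimal basic solution. Each pair has at most one fractional penalty variable, because its penalty variables have identical columns in the cut constraints.

Multiply each fractional $x_e$ by $1+\varepsilon$, and lower each fractional $z$ by $\varepsilon(1-z)$. In a tight cut constraint, the fractional variables sum to an integer $k$. If none is a penalty variable, the left side does not decrease. Otherwise $k\ge1$, and the left side changes by $\varepsilon(k-1)\ge0$.

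The perturbation is thus feasible for small $\varepsilon>0$. Optimality gives

$$\sum_{0<z_p^k<1}\pi_p(k)(1-z_p^k)\le c\cdot x.$$

The selected penalties therefore cost at most $\pi\cdot z+c\cdot x$.

The vector $x$ fractionally satisfies the requirements that remain. Jain [3] proved that, without penalties, repeatedly selecting the edges of value at least $1/2$ yields a feasible network costing at most twice the LP optimum. The total is at most $\pi\cdot z+3\,c\cdot x$. ∎

**What is proved is:**

1. For PCSSN with requirement two, the method of [1], which keeps zero-valued variables and does not prune, has ratio $\Omega(n^{1/3})$ under every symmetric criterion.
2. The same method has ratio $\Omega(\log n/\log\log n)$ under every ordered criterion.
3. With requirement two, selecting the first-listed variable of largest value has ratio $\Omega(\sqrt n)$, whether or not zero-valued variables are deleted.
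4. If zero-valued penalty variables are deleted after the first iteration, a symmetric criterion has ratio at most 3 for all requirements.
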